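\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newfloat{algorithm}{h}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\del}{\delta}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\Time}{\mathrm{Time}}
\newcommand{\poly}{\mathrm{poly}}

\title{The Computational Power of Approximate Optimization\\ in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

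\begin{document}
\maketitle

\begin{abstract}
Hazan and Koren showed that an exact optimization oracle cuts the time needed for online learning with $N$ experts from $\widetilde\Theta(N)$ to $\widetilde\Theta(\sqrt N)$. We study how far this result extends to oracles with an additive error $\del$, and show that the quadratic speedup fails for every fixed $\del>0$. For each $k\ge2$, average regret $\del^{1/k}/8$ requires time $N^{1/2+3^{-k}}$, while a new algorithm attains regret $48\del^{1/k}$ in time $N^{1/2+2^{-k}}$, both up to factors polynomial in $\log N$ and $1/\del$. Hence, for a fixed small target regret $\eps$, time $\widetilde O(\sqrt N)$ is possible exactly when the oracle has $\Omega(\log(1/\eps)\log\log N)$ bits of precision.

For targets closer to the error of the oracle we find an infinite sequence of phase transitions. As the target drops through $\del^{1/2},\del^{3/4},\del^{7/8},\ldots$, the optimal running time jumps to $N^{3/4},N^{7/8},N^{15/16},\ldots$. These exponents are tight as $\del\to0$.
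\end{abstract}

\section{Introduction}

In prediction with expert advice, a player repeatedly selects one of $N$ experts and then pays a loss that an adversary has assigned to that expert. She aims for small average regret, meaning an average loss close to that of the best single expert. Multiplicative weights \citep{LW94,FS97} reaches any fixed target within $O(\log N)$ rounds, but it spends time $N$ on each of them.

When the experts are the feasible solutions of an optimization problem, $N$ is huge, and one would like to hand the work to an offline solver. \citet{HK16} determined what a black-box solver is worth. Given an oracle that returns the best expert for any distribution over the adversary's actions, average regret $\eps$ can be reached in total time $\widetilde O(\sqrt N/\eps^2)$, and no algorithm improves on $\sqrt N$.

Their oracle is exact, whereas most solvers are approximate. In statistical learning this makes little difference, as an error of $\del$ in empirical risk minimization adds $\del$ to the risk. Online \emph{linear} optimization also tolerates approximation \citep{KKL09}. One might therefore expect the theorem of Hazan and Koren to hold whenever $\del$ is a small multiple of $\eps$, or at least a fixed power of it. This leads to our question: \emph{how accurate must the oracle be for the quadratic speedup to hold, and what speedup remains when it is less accurate?}

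We prove that no accuracy depending on $\eps$ alone is enough. For every fixed $\eps<1/8$ and $\del>0$, the required time is at least $N^{1/2+c}$ for some $c>0$. We also give an algorithm which shows that the lower bound has the right form: when $\del=\eps^\gamma$, the optimal exponent is $\frac12+2^{-\Theta(\gamma)}$. To get within polylogarithmic factors of $\sqrt N$, it is thus necessary and sufficient that $\gamma$ be of order $\log\log N$.

We then turn to coarse oracles, with $\del$ between $\eps^2$ and $\eps$. Here the exponent is discontinuous. It is at most $2/3$ when $\del$ is a small multiple of $\eps^2$, and it tends to exactly $3/4$ when $\del$ is a large multiple of $\eps^2$ and $\eps\to0$. Infinitely many such jumps follow. To obtain the guarantee that statistical learning gets for free, regret $O(\del)$, one needs time $N^{1-\Theta(1/\log(1/\del))}$.

\subsection{Related Work}

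\paragraph{Learning with black-box oracles.}
The closest work is that of \citet{HK16}. To our knowledge, their $\Omega(\sqrt N)$ bound was also the best lower bound for approximate oracles with $\del\ll\eps$, and no algorithm sublinear in $N$ was known for fixed $\del>0$. Their analysis compares the leaders of up to $\sqrt N$ successive epochs, and an approximate oracle would add its error to each comparison. \citet{HHSY22} adapted their lower bound to smoothed adversaries. Another line of work bounds mistakes and oracle calls in terms of combinatorial dimensions of the class \citep{AADDF23,KS24,AHR26}.

\paragraph{Approximate oracles under structure.}
For linear losses, \citet{KV05} observed that a fully polynomial approximation scheme can replace the exact oracle. \citet{KKL09} obtained vanishing $\alpha$-regret from any $\alpha$-approximation algorithm, and \citet{Garber17} and \citet{HHLL18} reduced the number of calls. Small additive errors are also tolerated when the oracle can implement suitable perturbations (\citealp{Dudik20,SN20}; see also \citealp[Chapter~14]{HazanBook}). Our lower bounds show that some structure is needed for such robustness.

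\paragraph{Techniques we borrow.}
Both of our hard instances are assembled from the chain of experts in \citet[Appendix~A]{HK16}, whose members fail one after another. From the same paper, and ultimately from \citet{Aldous83}, we take the principle that good experts are either few or easy to sample. Our algorithm also uses regret against a quantile of the experts \citep{CFH09} and the estimation of a batch of rounds from a random one \citep{AK08}. Sampled pools of experts at several time scales appear in memory-bounded online learning \citep{PR23}.

\section{Setup and Statement of Results}

There are $N\ge2$ experts, a finite set $\Y$ of adversary actions, and an unknown loss function $\ell:[N]\times\Y\to[0,1]$. The adversary is oblivious and fixes $y_1,y_2,\ldots\in\Y$ in advance. On round $t$ the player picks $x_t\in[N]$, possibly at random, and then sees $y_t$. Her \emph{regret} after $T$ rounds is
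\[
\E\Big[\frac1T\sum_{t=1}^T\ell(x_t,y_t)\Big]-\min_{x\in[N]}\frac1T\sum_{t=1}^T\ell(x,y_t).
\]
She accesses $\ell$ through two unit-time oracles. One is the value oracle $\Val(x,y)=\ell(x,y)$, and the other is the following.

\begin{definition*}[approximate optimization oracle]
For $\del\in(0,1)$, a \emph{$\del$-oracle} is a map $\Opt$ from distributions on $\Y$ to experts such that, for every $q$,
\[
\E_{y\sim q}[\ell(\Opt(q),y)]\le\min_{x\in[N]}\E_{y\sim q}[\ell(x,y)]+\del.
\]
\end{definition*}

The input to $\Opt$ is a list of actions with nonnegative weights, which the oracle normalizes. As in \citet{HK16}, lists are kept between calls and can be updated in unit time per entry. Also as there, the algorithm chooses the horizon $T$ and is judged by its total running time.

Let $\Time(N,\eps,\del)$ be the least worst-case total time of an algorithm that has regret at most $\eps$ for every loss function, $\del$-oracle and action sequence. This quantity is nonincreasing in $\eps$ and nondecreasing in $\del$. Its exponent is
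\[
\theta(\eps,\del)=\limsup_{N\to\infty}\frac{\log\Time(N,\eps,\del)}{\log N}.
\]
Throughout, $\Lambda$ denotes a factor bounded by an absolute polynomial in $\log N$ and $1/\del$.

\subsection{Main Results}

Our first result is that the exponent tends to $1/2$ as the oracle becomes more accurate.

\begin{theorem}\label{thm:upper}
For every integer $k\ge1$,
\[
\Time(N,48\del^{1/k},\del)\le\Lambda\,N^{1/2+1/(2^{k+1}-2)}\le\Lambda\,N^{1/2+2^{-k}}.
\]
\end{theorem}

The main lower bound shows that the exponent never reaches $1/2$, and that it cannot converge faster than exponentially in $k$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every integer $k\ge2$,
\[
\Time(N,\del^{1/k}/8,\del)\ge c\,\frac{\del}{k}\,N^{1/2+3^{-k}}.
\]
\end{theorem}

All our lower bounds count only rounds and oracle calls, so they hold even if the inputs to $\Opt$ are free to write down. They use $|\Y|=\poly(N/\del)$. We do not determine the base of the exponential, which lies between $2$ and $3$. This affects only the constant factor in the required precision.

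\begin{corollary}\label{cor:bits}
Fix $\eps\le1/64$ and let $\del=\eps^\gamma$.
\begin{enumerate}[label=(\roman*),nosep]
\item For fixed $\gamma\ge2$ we have $3^{-\lceil2\gamma\rceil}\le\theta(\eps,\del)-\frac12\le2^{-\lfloor\gamma/2\rfloor}$.
\item If $\gamma\ge2\log_2\log_2N$, then $\Time(N,\eps,\del)\le\sqrt N\,(\log N)^{O(\log(1/\eps))}$.
\item If $\gamma\le\frac14\log_2\log_2N$, then $\Time(N,\eps,\del)\ge\sqrt N\cdot2^{\Omega((\log N)^{1/5})}$ as $N\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:upper} with $k=\lfloor\gamma/2\rfloor$ and Theorem~\ref{thm:lower} with $k=\lceil2\gamma\rceil$, noting that $48\eps^2\le\eps\le\sqrt\eps/8$. In (ii) and (iii), monotonicity lets us assume that $\gamma$ equals the stated bound. For (iii), use $\frac12\log_23<\frac45$.
\end{proof}

\subsection{Phase Transitions for Coarse Oracles}

For targets below $\sqrt\del$, the critical values are
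\[
\eps_k=\del^{1-2^{-k}},\qquad k=0,1,2,\ldots
\]

\begin{theorem}\label{thm:coarse-upper}
For all integers $k\ge0$ and $j\ge1$,
\[
\Time(N,729\,\del^{2^{-k}/j}\eps_k,\del)\le\Lambda\,N^{1-2^{-k-1}+2^{-k-j}}.
\]
Moreover, $\Time(N,729\eps_k,\del)\le\Lambda\,N^{1-\frac23 2^{-k}}$ for $k\ge1$.
\end{theorem}

\begin{theorem}\label{thm:coarse-lower}
For every integer $k\ge0$ and every $\del\le2^{-2^k}$,
\[
\Time(N,\eps_k/8,\del)\ge2^{-10}\,\eps_k\,N^{1-2^{-k-1}}.
\]
\end{theorem}

Together, these locate a jump at each $\eps_k$ and determine the exponent just below it.

\begin{corollary}\label{cor:jumps}
For every $k\ge1$ and $0<c\le1/8$,
\[
\lim_{\del\to0}\theta(c\,\eps_k,\del)=1-\tfrac12\,2^{-k},
\qquad\text{whereas}\qquad
\theta(729\eps_k,\del)\le1-\tfrac23\,2^{-k}.
\]
For every fixed $C>729$, we have $\theta(C\del,\del)=1-\Theta(1/\log(1/\del))$ as $\del\to0$.
\end{corollary}

\begin{proof}
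For each $j$, we have $729\del^{2^{-k}/j}\le c$ once $\del$ is small, so the two theorems give the displayed claims. For the last claim, use Theorem~\ref{thm:coarse-lower} with the largest $k$ such that $\eps_k\ge8C\del$, and Theorem~\ref{thm:coarse-upper} with the smallest $k$ such that $729\eps_k\le C\del$. In both cases $2^k=\Theta(\log(1/\del))$.
\end{proof}

The lower bounds carry over to multiplicative approximation. Replacing $\ell$ by $(1+\ell)/2$ halves the regret and turns a $\del$-oracle into a $(1+\del)$-approximation algorithm.

\subsection{Overview of the Techniques}

It is convenient to speak of gains rather than losses. In the chain of Hazan and Koren, expert number $t$ does well through round $t$ and then fails, so the oracle can always name an expert that has just become useless. A game of $T$ rounds needs $T$ good experts. Sampling finds one in time $N/T$, which is why the bound stops at $\sqrt N$.

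With an approximate oracle, one good expert can last for a whole phase of $w$ rounds. Let the good experts gain $p$ per round, and add to each phase a chain of $w$ decoys that gain $1$ within that phase only. Suppose a query puts mass $m$ on the current phase. If $m\ge p$, a decoy is as good as any good expert. If $m<p$, the good expert that failed at the end of the previous phase is within $p^2$ of them. So a $p^2$-oracle never has to name a useful expert. Finding a good expert by sampling now takes time $Nw/T$, and finding a decoy takes time $N/w$ per phase. Taking $w=\sqrt N$ gives $T=N^{3/4}$. Iterating with a hierarchy of gains proves Theorem~\ref{thm:coarse-lower}.

To push the error down to $p^k$, we need decoys that are also good on most of the past. Such experts have to be scarce, so they must be reused. But then the player can use the oracle to examine all $w$ decoys of an earlier phase at once. We show that one query is worth at most $O(w/\del)$ individual tests, so drawing the decoys from teams of about $w^3$ experts keeps them hidden. This cube is the source of the $3^{-k}$ in Theorem~\ref{thm:lower}.

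The algorithm asks the oracle for experts that beat the player on $k$ time scales at once. By sampling from the oracle's earlier answers, the player ensures that such answers are rare. A convexity argument shows that they would be common if her regret were large.

\paragraph{Notation for time scales.}
All proofs use lengths $w_1\mid w_2\mid\cdots$, the last of which is $T$. The \emph{level-$i$ windows} partition $[T]$ into consecutive intervals of length $w_i$. The \emph{parent} of a window is the window one level up that contains it. Given a round $t$, we write $W_i$ for the level-$i$ window containing $t$. The \emph{pieces at $t$} are $J_1=W_1\cap[t]$ and, for $i\ge2$, the set $J_i$ of rounds of $W_i$ that precede $W_{i-1}$. The pieces partition $[t]$, and $J_i$ is a possibly empty prefix of $W_i$.

\section{Algorithms for Approximate Oracles}\label{sec:alg}

We use one standard fact \citep[Theorem~2.2]{CBL06}. The Hedge algorithm with $m$ options, tuned for $B$ steps, has expected cumulative regret at most $\sqrt{(B/2)\ln m}$ on every prefix of any fixed sequence of $B$ loss vectors in $[0,1]^m$. It takes time $O(m)$ per step.

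\subsection{The Nominees Algorithm}

Let $k\le\log_2(1/\del)$, $\eta=\del/5$ and $B=\lceil\ln(N+k+1)/\eta^2\rceil$. Fix lengths $w_1\mid\cdots\mid w_k=T$ with $B\mid w_1$. We call the level-$1$ windows \emph{blocks}. Put $n_i=w_i/w_1$ for $i\le k$, and $n_{k+1}=N$.

A \emph{profile} is a sequence of powers of two with $\del\le\alpha_1<\cdots<\alpha_k=1$. There are at most $2^{\log_2(1/\del)}=1/\del$ profiles. Algorithm~\ref{alg} obtains one \emph{nominee} for each block and profile. The \emph{pool} of the top window $[T]$ is $[N]$. The pool of any other window $W$ is the list of nominees of the blocks that precede $W$ within its parent. Thus a level-$i$ pool has at most $n_{i+1}/\del$ entries.

\begin{algorithm}[h]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Parameters:} $\del$, lengths $w_1,\ldots,w_k$, and optionally an extra proposer $\cA_0$
\begin{enumerate}[leftmargin=0.6cm,itemsep=2pt,topsep=3pt]
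\item At the end of each block, let $J_1,\ldots,J_k$ be the pieces at its last round. For each profile $\alpha$, call $\Opt$ with weight $\alpha_i/w_i$ on $y_s$ for all $i$ and $s\in J_i$. The answers are the nominees of the block.
\item For $i=1,\ldots,k$, the proposer $\cA_i$ acts as follows in each level-$i$ window $W$.
\begin{enumerate}[nosep]
\item Draw $r_i=\lceil kB\del^{-2}\ln(1/\eta)\,n_{i+1}/n_i\rceil$ independent uniform entries from the pool of $W$. Let $X$ be the set of experts drawn ($X=\{1\}$ if the pool is empty).
\item Cut $W$ into $B$ equal stretches and run Hedge on $X$, one step per stretch. Propose Hedge's choice throughout the stretch, and then update Hedge with the losses of one uniformly random round of the stretch.
\end{enumerate}
\item In each block, run a fresh copy of Hedge over the proposers, one step per round, and play the proposal it selects.
\end{enumerate}
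\end{minipage}}
\caption{The \textsc{Nominees} algorithm.}\label{alg}
\end{algorithm}

We keep one input list per profile, in which the weight of each round changes at most $k$ times. The Hedge steps of $\cA_i$ cost $O(Br_i)$ in each of its $n_k/n_i$ windows. Apart from $\cA_0$, the total time is therefore at most
\begin{equation}\label{eq:time}
\Lambda\Big(T+n_k\sum_{i=1}^k\frac{n_{i+1}}{n_i^2}\Big).
\end{equation}

For the analysis, fix the loss function, the oracle and the action sequence. For a set $I$ of rounds, let
\[
f(x,I)=\sum_{t\in I}\ell(x,y_t),\qquad
\bar f(I)=\sum_{t\in I}\E[\ell(x_t,y_t)],\qquad
g(x,I)=\bar f(I)-f(x,I).
\]
Given a block, write $G_i(x)=g(x,J_i)/w_i\in[-1,1]$, where the $J_i$ are the pieces at its last round. Neither these numbers nor the nominees are random. Each query has total weight at most $2$, so
\begin{equation}\label{eq:nominee}
\text{the nominee for profile $\alpha$ maximizes }\sum_{i=1}^k\alpha_iG_i(x)\text{ up to an additive }2\del.
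\end{equation}
Call a block \emph{marked} if one of its nominees $z$ has $G_i(z)\ge\del$ for all $i$.

\begin{lemma}\label{lem:marked}
At most a $\del$ fraction of the blocks are marked.
\end{lemma}

\begin{proof}
For a level-$i$ window $W$, let $S_W$ be the set of experts $x$ in its pool such that $g(x,I)\ge\del w_i$ for some prefix $I$ of $W$. We first show that $|S_W|\le\del n_i/k$.

Suppose not. Trimming a prefix to whole stretches changes $g$ by at most $w_i/B\le\eta w_i$. By the pigeonhole principle, there are a prefix $I$ made of whole stretches and a set $S$ of more than $\del n_i/(kB)$ pool members with $f(x,I)\le\bar f(I)-4\eta w_i$ for all $x\in S$. Each draw lands in $S$ with probability at least $\del^2n_i/(kBn_{i+1})$, so $X$ misses $S$ with probability at most $\eta$. Hence
\[
\E\big[\min_{x\in X}f(x,I)\big]\le\bar f(I)-3\eta w_i.
\]
The round sampled from a stretch is independent of the proposal made in that stretch, and it gives unbiased estimates of the average losses there. So, given $X$, the expected loss of $\cA_i$ on $I$ is at most $\min_{x\in X}f(x,I)+\eta w_i$. The proposals do not depend on the choices in step 3, so that step adds at most $\eta w_1$ for each block meeting $I$, and at most $\eta w_i$ in all. We obtain $\bar f(I)\le\bar f(I)-\eta w_i$, a contradiction.

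Now take a marked block, with windows $W_1\subseteq\cdots\subseteq W_k$, and a nominee $z$ that marks it. Let $i$ be the largest level such that no earlier block of $W_i$ nominated $z$; level $1$ always qualifies. Then $z$ is in the pool of $W_i$. Indeed, either $i=k$, or $z$ was nominated within $W_{i+1}$ before $W_i$ began. As $J_i$ is a prefix of $W_i$, we get $z\in S_{W_i}$. Charge the block to $(i,W_i,z)$. Only the first block of $W_i$ that nominates $z$ can be charged to this triple. The number of marked blocks is thus at most $\sum_i(n_k/n_i)(\del n_i/k)=\del n_k$.
\end{proof}

\subsection{Regret Analysis}

We show next that large regret would mark too many blocks.

\begin{lemma}\label{lem:regret}
If $w_i/w_{i-1}\ge b:=2/\del$ for $2\le i\le k$, then Algorithm~\ref{alg} has regret at most $48\del^{1/k}$.
\end{lemma}

\begin{proof}
Let $\eps=\max_xg(x,[T])/T$ be the regret, and suppose that $\nu:=(\eps/3)^k>16^k\del$. Pick a uniformly random block, with windows $W_1\subseteq\cdots\subseteq W_k$. We build a profile for it from the top down. Start with $\alpha_k=1$, $\Phi_{k+1}\equiv0$ and $M_{k+1}=0$. For $i=k,\ldots,1$, define
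\begin{gather*}
\Phi_i=\Phi_{i+1}+\alpha_iG_i,\qquad M_i=\max_x\Phi_i(x),\qquad h_i=\frac{M_i-M_{i+1}}{\alpha_i},\\
\sigma_i=\frac1{\alpha_i}\Big(\max_x\Big[\Phi_{i+1}(x)+\alpha_i\frac{g(x,W_i)}{w_i}\Big]-M_{i+1}\Big)_+.
\end{gather*}
For $i\ge2$, if $h_i\ge16/b$, put $\hat h_i=h_i$ and let $\alpha_{i-1}$ be the largest power of two not exceeding $\alpha_ih_i/8$. Otherwise put $\hat h_i=0$ and $\alpha_{i-1}=\alpha_i/2$. All $\hat h_i$ and $\sigma_i$ lie in $[0,1]$. Also $\sigma_k=\eps$, and $\sigma_1=(h_1)_+$ because $J_1=W_1$.

\emph{Descending one level.} We claim that, for $i\ge2$,
\begin{equation}\label{eq:step}
\E\big[\hat h_i\,\sigma_{i-1}^{\,i-1}\bigm|W_i\big]\ge\frac{\sigma_i^{\,i}}3-\frac{17}b.
\end{equation}
The window $W_i$ determines $\Phi_{i+1}$, $\alpha_i$ and $\sigma_i$. It has $b'\ge b$ children. Let $I_s$ be the union of the first $s$ of them, and set
\[
m_s=\frac1{\alpha_i}\Big(\max_x\Big[\Phi_{i+1}(x)+\alpha_i\frac{g(x,I_s)}{w_i}\Big]-M_{i+1}\Big),
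\qquad \tau_s=b'(m_s-m_{s-1})_+.
\]
Then $m_0=0$, $(m_{b'})_+=\sigma_i$ and $|m_s-m_{s-1}|\le1/b'$. Write $d=i-1$, and let $s$ be uniform in $[b']$. Telescoping the convex function $m\mapsto m_+^{1+1/d}$ gives
\[
\sigma_i^{1+1/d}\le(1+1/d)\,\E_s\big[(m_s)_+^{1/d}\tau_s\big].
\]
Raising this to the power $d$ and using Jensen's inequality, we get $\sigma_i^{\,i}\le3\,\E_s[(m_s)_+\tau_s^d]$.

Suppose $W_{i-1}$ is the $s$'th child. Then $h_i=m_{s-1}$, so $\hat h_i\ge(m_s)_+-17/b$. To prove \eqref{eq:step}, it remains to show that $\sigma_{i-1}\ge\tau_s$ whenever $\hat h_i>0$. The function
\[
\psi(\lambda)=\max_x\big[\Phi_i(x)+\lambda\,g(x,W_{i-1})/w_{i-1}\big]-M_i
\]
is convex with $\psi(0)=0$, so $\psi(\lambda)/\lambda$ is nondecreasing for $\lambda>0$. At $\lambda=\alpha_i/b'$ this ratio equals $b'(m_s-m_{s-1})$. If $\hat h_i>0$, then $\alpha_{i-1}\ge\alpha_ih_i/16\ge\alpha_i/b'$. Hence $\sigma_{i-1}=\psi(\alpha_{i-1})_+/\alpha_{i-1}\ge\tau_s$, as needed.

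\emph{Descending all levels.} The variable $Z_i=\hat h_k\cdots\hat h_{i+1}\sigma_i^{\,i}\in[0,1]$ is a product of factors determined by $W_i$. By \eqref{eq:step}, $\E Z_{i-1}\ge\E Z_i/3-17/b$. Since $Z_k=\eps^k$,
\[
\E Z_1\ge3\nu-26/b\ge2\nu.
\]
So a fraction at least $\nu>\del$ of the blocks have $Z_1\ge\nu$. We show that each such block is marked, contradicting Lemma~\ref{lem:marked}.

If $Z_1\ge\nu$, then for all $i$ we have $h_i\ge\nu$ and
\[
\alpha_ih_i\ge h_k\cdots h_i/16^{k-i}\ge\nu/16^{k-1}>16\del.
\]
In particular, $\alpha$ is a profile and $M_1\ge\cdots\ge M_k$. Also $\sum_{j<i}\alpha_j\le\alpha_ih_i/4$. By \eqref{eq:nominee}, the nominee $z$ for $\alpha$ satisfies, for each $i$,
\[
M_i-2\del\le\Phi_1(z)\le M_{i+1}+\alpha_iG_i(z)+\alpha_ih_i/4.
\]
Therefore $G_i(z)\ge h_i-h_i/8-h_i/4\ge\del$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $48\del^{1/k}<1$, so that $k\le\log_2(1/\del)$. Let $u=u_k=N^{1/(2^k-1)}$, and suppose first that $k=1$ or $u\ge4/\del$. Take $w_1=B$, and for $i\le k$ let $n_i$ be the largest power of two not exceeding $u^{2^{i-1}-1}$. Then $n_i/n_{i-1}\ge u/2$ for $2\le i\le k$, so Lemma~\ref{lem:regret} applies. Moreover, $n_{i+1}/n_i^2\le4u$ for all $i\le k$. By \eqref{eq:time}, the running time is at most $\Lambda n_ku\le\Lambda\sqrt{uN}$, as claimed.

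Otherwise, run the algorithm with the largest $k'<k$ such that $k'=1$ or $u_{k'}\ge4/\del$. This only improves the regret bound. As $u_{k'}\le u_{k'+1}^3<(4/\del)^3$, the time is at most $\Lambda\sqrt N$.
\end{proof}

\section{Learning with Coarse Oracles}

The analysis above used the trivial bound $G_1\le1$. If a good algorithm is run inside each block, then $G_1$ is much smaller, and the queries can put more weight on the last block. The resulting algorithm takes a geometric mean in both regret and time.

\begin{lemma}\label{lem:lift}
If $\Time(N,a,\del)\le Q$, where $a\ge\del$ and $Q\ge\sqrt N$, then $\Time(N,27\sqrt{a\del},\del)\le\Lambda\sqrt{NQ}$.
\end{lemma}

\begin{proof}
Regret never exceeds $1$, so we may assume $a\le1$ and $\del<1/27$. We may also assume $Q\le N$, since otherwise $B$ rounds of Hedge on all experts suffice. Let the given algorithm have horizon $T_0\le Q$. Run Algorithm~\ref{alg} with
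\[
k=2,\qquad w_1=BT_0,\qquad n_2=b:=\lceil\sqrt{N/Q}+2/\del\rceil,
\]
where $\cA_0$ is the given algorithm, restarted every $T_0$ rounds. By \eqref{eq:time}, the total time is at most $\Lambda(bQ+b^2+N/b)$, which is of the claimed order. Because of $\cA_0$, every block has $G_1(x)\le a+\eta\le2a$ for all $x$.

Let $m_s$ be the maximum over $x$ of $g(x,\text{first $s$ blocks})/T$, and suppose that the regret $\eps=m_b$ exceeds $27\sqrt{a\del}$. Each increment $m_s-m_{s-1}$ is at most $1/b$. Let $s_0$ be the last index with $m_{s_0}<\eps/3$. The increments with $s\ge s_0+2$ sum to at least $2\eps/3-1/b$, and those smaller than $\eps/(3b)$ contribute at most $\eps/3$. So at least $\eps b/3-1>\del b$ blocks $s$ satisfy
\[
m_{s-1}\ge\eps/3\qquad\text{and}\qquad b(m_s-m_{s-1})\ge\eps/3.
\]
Fix such a block, and let $\alpha$ be the power of two in $(\frac14\sqrt{\del/a},\frac12\sqrt{\del/a}\,]$. Then $1/b\le\del\le\alpha<1$, so $(\alpha,1)$ is a profile. The convex function $\lambda\mapsto\max_x[G_2(x)+\lambda G_1(x)]$ equals $m_{s-1}$ at $0$ and $m_s$ at $1/b$. By \eqref{eq:nominee}, the nominee $z$ for this profile therefore has
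\[
G_2(z)+\alpha G_1(z)\ge m_{s-1}+\alpha\eps/3-2\del.
\]
Since $G_2(z)\le m_{s-1}$, we get $G_1(z)\ge\eps/3-8\sqrt{a\del}\ge\del$. Since $G_1(z)\le2a$, we get $G_2(z)\ge\eps/3-2\del-\sqrt{a\del}\ge\del$. So more than $\del b$ blocks are marked, contradicting Lemma~\ref{lem:marked}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coarse-upper}]
Fix one $\Lambda\ge1$ that is valid in both Theorem~\ref{thm:upper} and Lemma~\ref{lem:lift}. The lemma turns regret $729\del^{1-\xi}$ in time $\Lambda^2N^{1-\zeta}$ into regret $729\del^{1-\xi/2}$ in time $\Lambda^2N^{1-\zeta/2}$, for $\xi\ge0$ and $\zeta\le\frac12$. By Theorem~\ref{thm:upper}, we can start from $\xi=1-1/j$ and $\zeta=\frac12-2^{-j}$. Applying the lemma $k$ times gives the first claim. For the second, start from $\xi=\frac12$ and $\zeta=\frac13$, and apply it $k-1$ times.
\end{proof}

\section{Lower Bounds}

We first reduce to a model in which the player can ask only about the past. We then prove Theorem~\ref{thm:coarse-lower}, whose construction is simpler, and finally Theorem~\ref{thm:lower}.

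\paragraph{The causal model.}
A \emph{causal instance} consists of gains $v:[N]\times[T]\to[0,1]$ and an oracle $\cO$. The oracle maps each nonzero $\mu\in\mathbb R_{\ge0}^T$ of total mass at most $1$ to an expert that maximizes $\sum_t\mu_tv(x,t)$ up to an additive $\del/2$. A \emph{causal player} plays $T$ rounds. After round $t$, she may read $v(x,s)$ for $s\le t$, and may call $\cO$ on vectors supported in $[t]$. Both operations count as calls. A distribution over causal instances is \emph{$(T,p)$-hard} if
\begin{enumerate}[label=(\roman*),nosep]
\item in each instance, some expert gains $p$ on every round; and
\item every causal player making at most $T$ calls has expected total gain at most $pT/8$.
\end{enumerate}

\begin{lemma}\label{lem:causal}
If a $(T,p)$-hard distribution exists, with $p>0$, then $\Time(N,p/2,\del)>T$.
\end{lemma}

\begin{proof}
Let $D=\lceil16T^2/(p\del)\rceil$ and $\Y=[T]\times[D]$. Consider an algorithm with horizon $T'\le T$ that makes at most $T$ calls. Draw a causal instance and independent uniform keys $\kappa_1,\ldots,\kappa_T\in[D]$. Set $\ell(x,(t,\kappa_t))=1-v(x,t)$, and let all other losses be $1$.

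Given $q$, let $\mu_t=q(t,\kappa_t)$ if this mass is at least $\del/(2T)$, and $\mu_t=0$ otherwise. Define $\Opt(q)=\cO(\mu)$, or $\Opt(q)=1$ if $\mu=0$. The truncation lowers each expert's gain by between $0$ and $\del/2$, so $\Opt$ is a $\del$-oracle. Finally, let $m=\lfloor T/T'\rfloor$, draw each $t_j$ independently and uniformly from $\{(j-1)m+1,\ldots,jm\}$, and set $y_j=(t_j,\kappa_{t_j})$ for $j\le T'$.

A causal player can draw the keys and the $t_j$ herself and simulate the algorithm, for at most $T$ calls. She repeats its $j$'th choice for $m$ rounds and then shows it $y_j$. When it has seen $j\ge0$ actions, she answers its calls as though no action $(t,\kappa)$ with $t>jm$ had the correct key. Her answer is right unless some $(t,\kappa_t)$ with $t>jm$ is the argument of $\Val$, or has mass at least $\del/(2T)$ in the argument of $\Opt$. A call singles out at most $2T/\del$ actions in this way, and in the simulation it is independent of those keys. So the simulation departs from the true run with probability at most $2T^2/(\del D)\le p/8$.

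The round $t_j$ is independent of the instance and the $j$'th choice, and $mT'\ge T/2$. By (ii), the expected average gain in the simulation is at most $p/4$. In the true run it is thus at most $3p/8$. By (i), the regret is at least $5p/8$ on average over our random choices, and hence for some fixed choice.
\end{proof}

\paragraph{Roles and names.}
We describe each instance by a set of at most $N/4$ \emph{roles}, each with a gain vector. A uniformly random injection $\pi$ gives each role a \emph{name} in $[N]$, and experts with no role always gain $0$. The oracle breaks ties by a fixed order on the roles and returns a name.

In the analysis, the names of some roles are revealed to the player at fixed times. She may also \emph{probe} a name $x$ against a set of unrevealed roles. If one of them is named $x$, it is \emph{hit} and becomes revealed. Otherwise she learns that none is.

\begin{lemma}\label{lem:names}
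Condition on any history with at most $N/4$ probes. For every unrevealed role $\rho$ and every name $x$, the probability that $\pi(\rho)=x$ is at most $2/N$.
\end{lemma}

\begin{proof}
The injection is uniform among those that agree with the revealed names and avoid certain role--name pairs, all of which involve probed names. Take such an injection with $\pi(\rho)=x$. At least $N/2$ names are neither probed nor in its image, and moving $\rho$ to any of them gives another consistent injection. Distinct choices of the original injection and the new name give distinct results.
\end{proof}

\subsection{Nested Chains}

\begin{proof}[Proof of Theorem~\ref{thm:coarse-lower}]
Let $\beta=\del/4$ and $a_i=\beta^{1-2^{-i}}$ for $0\le i\le k$. Then $a_0=1$ and $a_i^2=\beta a_{i-1}$. The assumption on $\del$ gives $a_i\le a_{i-1}/2$. Put $n=a_kN/128$. Since $a_k\ge\eps_k/4$, the theorem is trivial if $n<1$, so assume $n\ge1$. For $0\le i\le k+1$, let $w_i$ be the largest power of two not exceeding $n^{1-2^{-i}}$, and let $T=w_{k+1}$. The level-$0$ windows are single rounds, and $w_{i+1}^2/w_i\le2n$.

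\emph{The instance.} There is one role for each $0\le i\le k$ and each level-$i$ window $W$. It gains $a_i$ on each round from the beginning of the parent of $W$ through the end of $W$, and $0$ elsewhere. The role of the last level-$k$ window gains $a_k$ on every round. As $T\le2^{-k}N/128$, there are at most $(k+1)T\le N/4$ roles, and $2T\le N/4$.

Given $\mu$, let $t$ be the last round in its support. The oracle returns the best role among those whose window ends by round $t$.

\emph{Accuracy of the oracle.} Let $V$ be the gain of the answer under $\mu$, and let $J_1,\ldots,J_{k+1}$ be the pieces at $t$. If $J_{i+1}$ is nonempty, its last round ends a level-$i$ window, whose role is eligible and gains $a_i$ throughout $J_{i+1}$. Thus $V\ge a_i\mu(J_{i+1})$ for all $i$.

An ineligible level-$i$ role gains nothing before $W_{i+1}$, so its gain under $\mu$ is at most
\[
a_i\sum_{j=0}^i\mu(J_{j+1})\le V+a_iV\sum_{j<i}\frac1{a_j}.
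\]
If it beats the answer, then $i\ge1$ and $V\le a_i$. Its advantage is then at most $2a_i^2/a_{i-1}=\del/2$.

\emph{Hardness.} Reveal each role when its window ends. The player can then compute the oracle's answers herself. Whenever she reads $v(x,s)$, or plays $x$ on round $s$, let her probe $x$ against the unrevealed roles with nonzero gain on round $s$. This determines $v(x,s)$. There are at most $2T$ probes, each involving at most $w_{i+1}/w_i$ roles of level $i$.

A role gains nothing after its window ends. It therefore contributes to the player's gain only if it is hit, and a level-$i$ role then contributes at most $a_iw_{i+1}$. By Lemma~\ref{lem:names}, her expected gain is at most
\[
2T\sum_{i=0}^k\frac2N\cdot\frac{w_{i+1}}{w_i}\cdot a_iw_{i+1}
\le\frac{8Tn}N\sum_{i=0}^ka_i\le\frac{a_kT}8.
\]
The distribution is thus $(T,a_k)$-hard. Since $a_k/2\ge\eps_k/8$ and
\[
T\ge\tfrac12n^{1-2^{-k-1}}\ge2^{-10}\eps_kN^{1-2^{-k-1}},
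\]
Lemma~\ref{lem:causal} completes the proof.
\end{proof}

\subsection{Chains of Reused Experts}

We turn to Theorem~\ref{thm:lower}. Fix $k\ge2$ and let
\[
\beta=\del/4,\qquad p=\beta^{1/k},\qquad
A=\Big\lceil\frac{128k}{p\beta}\Big\rceil,\qquad u=\big\lfloor N^{2\cdot3^{-k}}\big\rfloor.
\]
Assume for now that $u\ge64kA$. Set $w_1=u$ and $w_i=uw_{i-1}^3$ for $2\le i<k$. Then $uw_{k-1}^3=u^{(3^k-1)/2}\le N$. Let $w_k=T$ be the largest multiple of $w_{k-1}$ not exceeding
\[
T_0=\sqrt{\frac{uN}{64kA}}.
\]
As $T_0\ge\sqrt N\ge w_{k-1}$, we have $T_0/2\le T\le T_0\le N/8$.

\paragraph{The gains.}
Each level-$i$ window $U$ has its own \emph{team} of $K_i$ roles, which we call level-$i$ roles. Here $K_1=1$, and $K_i=Aw_{i-1}^3$ for $i\ge2$. Gains are of two kinds.
\begin{itemize}[itemsep=2pt]
\item \emph{Base gains.} Each member of the team of $U$ gains $p$ on all rounds before $U$. One additional role $\star$ gains $p$ on every round.
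\item \emph{Runs.} For each $i\ge2$ and each round $t$, a \emph{runner} $\rho_{i,t}$ is drawn independently and uniformly from the team of $W_i$. It \emph{runs} on all rounds of $W_{i-1}\cap[t]$, where $W_{i-1}\subseteq W_i$ are the windows containing $t$. A role gains $1$ on any round on which it runs.
\end{itemize}
All other gains are $0$. A member of the team of $U$ runs only inside $U$, so the two kinds never overlap. We write $\rho_{1,t}$ for the sole member of the team of $W_1$.

The top-level team has $K_k\le AN/u\le N/64$ members. The number of other roles is
\begin{equation}\label{eq:H}
H=1+\frac Tu+(k-2)\frac{AT}u\le\frac{kAT}u\le\frac T{64}.
\end{equation}
So there are at most $N/4$ roles in all.

\paragraph{The oracle.}
Given $\mu$, let $t$ be the last round in its support, with windows $W_1\subseteq\cdots\subseteq W_k$. For $i\ge2$, call a level-$i$ role \emph{heavy} if the rounds before $W_{i-1}$ on which it runs have $\mu$-mass greater than $\beta$. At most $w_{i-1}$ level-$i$ roles run on any one round. Therefore
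\begin{equation}\label{eq:heavy}
\text{at most $w_{i-1}/\beta$ level-$i$ roles are heavy.}
\end{equation}
The oracle returns the best role among $\rho_{1,t},\ldots,\rho_{k,t}$ and the heavy roles.

\begin{lemma}\label{lem:accurate}
The error of this oracle is at most $\del/2$.
\end{lemma}

\begin{proof}
Let $s_0=0$ and $s_i=\mu(W_i)$, so that $s_k\le1$ is the total mass. Under $\mu$, the role $\rho_{i,t}$ gains at least
\[
V_i=s_{i-1}+p(s_k-s_i).
\]
We claim that $V=\max_iV_i$ is at least $ps_k-\beta$. Otherwise $ps_i>s_{i-1}+\beta$ for all $i$. This gives $s_1>\beta/p$ and then $s_k>\beta/p^k=1$, which is impossible.

It suffices to show that every role that is not heavy gains at most $V+2\beta$. The role $\star$ and the level-$1$ roles gain at most $ps_k$. Consider a role of level $i\ge2$ that is not heavy. If it does not run in $W_{i-1}$, it gains at most $ps_k+\beta\le V+2\beta$. If it does, it belongs to the team of $W_i$ and gains at most $V_i+\beta$.
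\end{proof}

We bound the two kinds of gain separately. In each case we give the player side information from which the answers to her calls can be computed. Fix a causal player who makes at most $T$ calls.

\begin{lemma}\label{lem:base}
The player's expected base gain is at most $pT/16$.
\end{lemma}

\begin{proof}
Tell her which roles are the runners; this is independent of the naming $\pi$. Reveal the names of each team just before its window begins. Every role that the oracle can return belongs to a team whose window has begun, so she can compute its answers. Whenever she reads a gain of $x$ or plays $x$, let her probe $x$ against all unrevealed roles. This determines all gains of $x$.

A team has no base gain once its window begins, and $\star$ is never revealed for free. So she collects no base gain unless a probe hits. There are at most $2T\le N/4$ probes, each against at most $H$ roles. By Lemma~\ref{lem:names} and \eqref{eq:H}, the probability of a hit is at most
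\[
2T\cdot\frac{2H}N\le\frac{4kAT^2}{uN}\le\frac1{16}.
\]
In that event her base gain is at most $pT$.
\end{proof}

\begin{lemma}\label{lem:runs}
The player's expected gain from runs is at most $pT/16$.
\end{lemma}

\begin{proof}
Fix $i\ge2$, and write $w=w_{i-1}$ and $K=K_i=Aw^3$. We bound the gain from runs of level-$i$ roles. Give the player $\pi$ and the runners of all other levels, and disclose $\rho_{i,t}$ when round $t$ ends. While a level-$(i-1)$ window $W$ is in progress, a \emph{test} of a role asks whether it is among the undisclosed level-$i$ runners of $W$. Upon the first successful test, we disclose all level-$i$ runners of $W$.

The gains of a level-$i$ role on all past rounds are determined by the disclosed runners and one test. Hence reading a gain takes at most one test. For an oracle call whose support ends at round $t$, the heavy level-$i$ roles are determined by the runners of completed windows. The gains of $\rho_{i,t}$ on $[t]$ are already known, as are those of all candidates from other levels. By \eqref{eq:heavy}, the call can therefore be answered with at most $w/\beta$ tests. We also test the role of each expert just before it is played. If $n_W$ is the number of tests made in $W$, then $\sum_Wn_W\le2Tw/\beta$.

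A level-$i$ role runs on round $t\in W$ only if it equals $\rho_{i,t'}$ for some $t'\ge t$ in $W$. So the player gains nothing from these runs in $W$ unless a test succeeds there, and in that case she gains at most $w$.

As long as all tests in $W$ have failed, its undisclosed runners are independent and uniform over the team members not yet tested in $W$. If at most $K/2$ tests have been made, the next one thus succeeds with probability at most $2w/K$. By Markov's inequality,
\[
\Pr(\text{a test succeeds in }W)\le\frac{2w}K\,\E n_W+\Pr(n_W>K/2)\le\frac{4w}K\,\E n_W.
\]
Summing over $W$, the expected gain from level $i$ is at most
\[
w\cdot\frac{4w}K\cdot\frac{2Tw}\beta=\frac{8T}{A\beta}\le\frac{pT}{16k}.
\]
Summing over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $p\ge\beta$, we have $A\le2^{12}k/\del^2$. Suppose that $u\ge64kA$. The role $\star$ gains $p$ on every round, so by Lemmas~\ref{lem:accurate}--\ref{lem:runs} the distribution is $(T,p)$-hard. We have $p/2\ge\del^{1/k}/8$ and $u\ge\frac12N^{2\cdot3^{-k}}$. Lemma~\ref{lem:causal} now gives
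\[
\Time(N,\del^{1/k}/8,\del)>\frac{T_0}2\ge2^{-11}\,\frac\del k\,N^{1/2+3^{-k}}.
\]

If instead $u<64kA$, then $N^{2\cdot3^{-k}}\le64kA$, and so $(\del/k)N^{3^{-k}}\le2^9$. The case $k=0$ of Theorem~\ref{thm:coarse-lower}, applied with oracle error $\min\{\del,\frac12\}$, shows that even regret $1/8$ takes time $2^{-10}\sqrt N$. The theorem follows with $c=2^{-19}$.
\end{proof}

\end{document}
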